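# Off-Policy Evaluation with a Surrogate Policy: When Is the Error Reduction Free of Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse propensity scoring becomes more accurate when the logging policy is replaced by its maximum likelihood fit. The resulting estimator, MLIPS, gives up unbiasedness, and its bias of order $1/n$ can erase the gain when the logging model is large. We determine all softmax logging families that avoid this cost. For arbitrary action spaces and bounded real features, the bias is always $o(1/n)$ if and only if the family is a *coin cascade*: the policy tosses each of $d$ coins at most once, and an affine function of the earlier outcomes decides whether a coin is tossed. For a cascade the bias is exponentially small, so its leading term cannot vanish unless the terms of every order do. In finite problems that are not cascades, no smooth fitting rule removes the bias while keeping the error reduction. The same theorem classifies the discrete exponential families that are minimal submanifolds in the Fisher metric.

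# 1 Introduction

Recommendation and advertising systems record the contexts they meet, the actions they take, and the rewards they receive. Off-policy evaluation uses these records to predict the value of a new policy. The basic tool is Inverse Propensity Scoring (IPS), which is unbiased but noisy. Xie et al. [1] proposed Maximum Likelihood IPS (MLIPS), which refits the logging policy on the records and uses the fit in the weights. This lowers the mean squared error for large samples, an effect also known in causal inference and Monte Carlo integration [2, 3, 4].

The refit introduces a bias. It is negligible in fixed dimension, but Su et al. [5] showed that for logistic propensities with $d$ parameters it can dominate the error until $n$ is of order $d^2$. Later work therefore estimates the bias and subtracts it [5, 6]. For some logging families, however, there is nothing to subtract. With a tabular surrogate, bias arises only from actions that never appear in the logs [7], and so it decays exponentially.

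In this paper, we ask which softmax families share this property, and we give a complete answer. The hypothesis is only that the coefficient of $1/n$ in the bias vanishes. We show that it forces the features to take finitely many values, to be binary after an affine change of coordinates, and to record the outcomes of a particular sequential experiment. The proof rests on a conservation law: the information determinant divided by the fitted mass of an action does not change when more records of that action are added.

# 2 Off-Policy Evaluation with a Surrogate Policy

This section fixes the setting and reviews what is known about the bias.

## 2.1 Inverse Propensity Scoring with Softmax Logging

Let $\mathcal X$ be a set of contexts and $\mathcal A$ a measurable space of actions. A *softmax family* consists of the policies

$$\mu(\mathrm da\,|\,x;\beta)\propto \exp\big(\beta^\top\phi(x,a)\big)\,h(\mathrm da\,|\,x),\qquad \beta\in\mathbb R^d, \tag{2.1}$$

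where $h$ is a fixed policy and each $\phi(x,\cdot)$ is bounded. We observe $n$ independent records with $x_i\sim\lambda$, $a_i\sim\mu(\cdot\,|\,x_i;\beta^*)$, and reward $r(x_i,a_i)$. Reward noise would not affect the bias, so we omit it.

A target policy $\pi$ has value $V=\mathbb E_\pi[r]$. With $\rho_\beta=\mathrm d\pi/\mathrm d\mu(\cdot;\beta)$, the IPS and MLIPS estimators are

$$\widetilde V=\frac1n\sum_{i=1}^n(\rho_{\beta^*}r)(x_i,a_i),\qquad \widehat V=\frac1n\sum_{i=1}^n(\rho_{\widehat\beta}\,r)(x_i,a_i). \tag{2.2}$$

Here $\widehat\beta$ maximizes the likelihood over a fixed ball with $\beta^*$ in its interior. When the features take finitely many values, we also allow the *unrestricted* fit, which maximizes over the closure of the family.

## 2.2 Error Reduction and Bias

Let $S(x,a)$ be the score at $\beta^*$, let $I=\mathbb E[SS^\top]$, and write $R=\rho_{\beta^*}r$. The error reduction of [1] is $\mathrm{Var}(\Pi)/n$ to leading order, where $\Pi=\mathbb E[RS]^\top I^{-1}S$. The leading bias was computed in [5] for binary logistic propensities.

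The closest earlier result concerns contingency tables. Building on [8], Mano [9] showed that among graphical models, the maximum likelihood fit equals the minimum variance unbiased estimator precisely for the decomposable ones. That argument starts from an exact finite-sample identity and a graph, and we assume neither. Models whose fit is a rational function of the data were studied in [10, 11, 12]. Rationality is not a hypothesis here, and it does not suffice for unbiasedness (§4.2).

# 3 Bias Elimination via Coin Cascades

## 3.1 Theoretical Analysis

We need one assumption and two definitions.

**Assumption 3.1** (Identifiability). There is no $v\neq0$ such that $v^\top\phi(x,\cdot)$ is $h(\cdot\,|\,x)$-almost surely constant for every $x$.

Some finite set of contexts then has the same property, and we call such a set *identifying*. An *instance* consists of a distribution $\lambda$ whose support is an identifying finite set, a parameter $\beta^*$, a target with bounded $\mathrm d\pi/\mathrm dh$, and a bounded reward.

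**Definition 3.2** (Residual Leverage). The leverage is $K=S^\top I^{-1}S$. We write $K^\perp$ for its residual after $L^2$ projection, under the logging distribution, onto the span of the functions of $x$ and the coordinates of $\phi$.

**Definition 3.3** (Coin Cascade). Take $d$ coins with head probabilities $p_1,\dots,p_d$, and *gates*

$$c_k(x,y)=\alpha_k(x)+\sum_{l<k}\gamma_{kl}\,y_l . \tag{3.1}$$

Given $x$, generate a word $y\in\{0,1\}^d$ in the order $k=1,\dots,d$. If $c_k=1$, toss coin $k$ and record its outcome as $y_k$. If $c_k=0$, set $y_k=0$. We require that no other gate value can arise. Finally, draw the action from a fixed law $h(\cdot\,|\,x,y)$, where different words use disjoint sets of actions. A family is a *coin cascade* if it consists of these policies as $p$ ranges over $(0,1)^d$.

Every cascade is a softmax family. An attainable word has probability $\prod_kp_k^{y_k}(1-p_k)^{c_k-y_k}$, which for fixed $x$ is proportional to $\exp(\vartheta^\top y)$ with

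$$\vartheta_l=\log\frac{p_l}{1-p_l}+\sum_{k>l}\gamma_{kl}\log(1-p_k). \tag{3.2}$$

This triangular map is a bijection from $(0,1)^d$ to $\mathbb R^d$. Cascades are special staged tree models [11], and the inequalities $0\le y_k\le c_k$ are a binary case of Nakajima's polytope construction [13].

**Theorem 3.4** (Classification of Unbiased Surrogates). Under Assumption 3.1, the following are equivalent.

1. For every instance, $\mathbb E[\widehat V]-V=o(1/n)$.
2. For every instance, $\mathbb E[\widehat V]-V=O(e^{-cn})$ for some $c>0$.
3. For every instance, $K^\perp=0$.
4. The family is a coin cascade.

If they fail, there is a finite set of contexts on which, for Lebesgue almost every $(\lambda,\beta^*)$, some target and reward give a bias of exact order $1/n$.

*Proof.* The argument occupies §A–§D. □

The substance of the theorem is that (1) implies (4). The converse extends the conditioning argument familiar for tabular and decomposable models [2, 9], and it holds for any context distribution.

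**Proposition 3.5** (Exact Calibration). Consider a cascade with the unrestricted fit. Conditionally on the contexts and on the number of heads of each coin, every $a_i$ has exactly the law that the surrogate policy assigns at $x_i$. Consequently,

$$\big|\mathbb E[\widehat V]-V\big|\le 2d\,(1-\omega)^n\sup|r|, \tag{3.3}$$

where $\omega$ is the smallest nonzero probability that a record shows a given face of a given coin.

*Proof.* This is shown in §E.1. □

One might hope to remove the bias of other families by changing the fit. Let $\mathcal X$ and $\mathcal A$ be finite, let $P_n$ be the empirical law of the pairs $(x_i,a_i)$, and let $U$ be a nonempty open set of pairs $(\lambda,\beta)$ with $\lambda>0$. A *smooth rule* is an estimator $\Psi(P_n,1/n)$ with $\Psi$ bounded, such that whenever $P$ is the law given by $(\lambda,\beta)\in U$, the map $\Psi$ is $C^3$ near $(P,0)$ and $\Psi(P,0)=\beta$. This covers likelihood with a fixed smooth penalty and regular moment estimators, clipped to a ball.

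**Theorem 3.6** (Other Fitting Rules). Use a smooth rule in place of $\widehat\beta$ in (2.2). Suppose that for every $(\lambda,\beta^*)\in U$, target, and reward, the bias is $o(1/n)$ and the asymptotic variance is at most that of IPS. Then the family is a coin cascade.

*Proof.* This is shown in §E.2. □

Theorem 3.4 also has a geometric reading. Let $L$ be a space of functions on a finite set that contains the constants, and consider the cone

$$\{2\sqrt P:\ \log P\in\log h+L\}$$

in Euclidean space. Its induced metric is the Fisher metric, and its tangent space is $\sqrt P\,L$. Tracing the second derivatives of the parametrization and removing the tangential part gives the mean curvature vector $\tfrac12\sqrt P\,K^\perp$. Hence this cone is a minimal submanifold if and only if the family is a cascade with a single context.

## 3.2 Practical Considerations

The classification decides how much data a large surrogate needs. Fix an instance with finitely many feature values, and put

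$$\sigma^2=\mathrm{Var}(R)-\mathrm{Var}(\Pi),\qquad b=-\tfrac12\mathbb E[RK^\perp].$$

Let the population consist of $J$ equally likely segments, each a copy of this instance with its own unrestricted fit. The surrogate then has $Jd$ parameters.

**Corollary 3.7** (Sample Size). If $n/J\to\infty$, then

$$n\,\mathbb E\big[(\widehat V-V)^2\big]=\sigma^2+\frac{J^2}{n}\,b_{n,J}^2+o(1),\qquad b_{n,J}\to b .$$

For a cascade, $b_{n,J}=O(e^{-\omega n/(2J)})$.

*Proof.* This is shown in §E.3. □

A cascade therefore attains the full error reduction as $J\to\infty$ with $n\ge\omega^{-1}J\log J$. When $b\ne0$, attaining it requires $n\gg J^2$.

# 4 Examples

We illustrate both sides of the classification with exact calculations.

## 4.1 Cascades

**Tabular policies.** Give each context its own coins, and toss them in turn until a head selects an action. If no head appears, take the last action.

**Chordal multi-label policies.** Order the binary labels so that the earlier neighbors of each label form a clique. Use one coin for each label and each configuration of its earlier neighbors. The gate is the indicator of that configuration. It is a sum of terms $y_k$ or $c_k-y_k$ belonging to the last of those neighbors, so it is affine.

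**Routing policies.** Let the context be an origin in a directed acyclic graph, and let the action be a path to a fixed destination, with one softmax weight per edge. At each visited node, choose an outgoing edge as in the tabular case. The indicator of visiting a node $v$ is $\mathbb 1(x=v)$ plus the indicators of its incoming edges, which is affine. Here the parameters are shared across contexts.

## 4.2 A Coin Tossed Twice

Let two binary labels be drawn independently with the same probability $p$. Let the target play $(1,0)$, with reward one, so that $V=1$. If the logs contain $H$ positive labels, the fit is $\widehat p=H/(2n)$. Given $H$, a record equals $(1,0)$ with probability $H(2n-H)/(2n(2n-1))$. Therefore

$$\mathbb E[\widehat V]=\frac{2n}{2n-1}\big(1-p^{2n}-(1-p)^{2n}\big).$$

The fit is rational, yet the bias is asymptotic to $1/(2n)$. Giving each label its own parameter produces a cascade and removes this term.

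# 5 Conclusion

Among softmax families with bounded features, coin cascades are exactly those for which MLIPS reduces error without a bias of order $1/n$. The multinomial logistic model of [1], with an intercept, qualifies only when it is tabular (§F). Our necessity proof varies the context distribution, so it does not exclude cancellations at exceptional values of $\lambda$. Nonlinear parametrizations, such as neural surrogates, are not covered.

# A Proof of Theorem 3.4

Fix an identifying finite set $X$. Represent $(x,a)$ by $z=(\mathbf e_x,\phi(x,a))\in\mathbb R^D$, where $\mathbf e_x$ is a coordinate vector and $D=|X|+d$. Let $\nu$ be the law of $z$ when $x$ is uniform on $X$ and $a\sim h$, and let $Z$ be its support. Then $Z$ is compact, spans $\mathbb R^D$, and lies in $\{\ell_0=1\}$ for a linear form $\ell_0$. We call any finite measure with these three properties a *configuration*. Let $L$ be the space of linear functions restricted to $Z$.

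We use the standard fact that $\theta\mapsto\int z\,e^{\theta^\top z}\mathrm d\nu$ is a real-analytic diffeomorphism from $\mathbb R^D$ onto the interior $\Omega$ of the convex cone generated by $Z$. This is the mean value parametrization [14, Chapter 9] with the total mass left free. Let $\theta(t)$ be the inverse map, and put

$$q_z(t)=e^{\theta(t)^\top z},\qquad M(t)=\int zz^\top q_z(t)\,\mathrm d\nu,\qquad \Delta(t)=\det M(t).$$

Since $\nabla\theta=M^{-1}$, directional derivatives in $t$ satisfy

$$\partial_w\log q_z=w^\top M^{-1}z=\partial_z\log q_w. \tag{A.1}$$

The logging laws of $z$ are the measures $q(t)\nu$ with $\ell_0(t)=1$. For these, $L$ is the orthogonal sum of the functions of $x$ and the span of the scores. Hence

$$\kappa(z):=z^\top M^{-1}z=1/\lambda(x)+K(x,a),$$

and the residual of $\kappa$ after projection onto $L$ is $K^\perp$.

A configuration has *linear leverage* if $\kappa\in L$ for every $t\in\Omega$. By continuity in $z$ and homogeneity in $t$, this is equivalent to $K^\perp=0$ for all $(\lambda,\beta)$ on $X$. An *event* is a nonempty set $E\subseteq Z$ with $\mathbb 1_E\in L$.

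The theorem follows from three lemmas. In the first, the bias formula extends that of [5], and the variance limit is that of [1].

**Lemma A.1.** For every instance,

$$\mathbb E[\widehat V]-V=-\frac{\mathbb E[RK^\perp]}{2n}+o(1/n),\qquad n\,\mathbb E\big[(\widehat V-V)^2\big]\to\mathrm{Var}(R)-\mathrm{Var}(\Pi).$$

**Lemma A.2.** If a configuration has linear leverage, then $Z$ is finite. Moreover, there are integers $e_E$, indexed by events, such that every $P=q(t)\nu$ satisfies

$$P(z)=\prod_{E\ni z}P(E)^{e_E}\qquad\text{for all }z\in Z. \tag{A.2}$$

Formula (A.2) has the shape of a Horn uniformization [10, 11]. We derive it from the leverage condition and do not use those results.

**Lemma A.3.** If (A.2) holds, the family restricted to $X$ is a cascade. Its words are $y=A\phi(x,a)+a_0(x)$ for an invertible matrix $A$ and some function $a_0$.

The lemmas are proved in §B, §C, and §D.

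*Proof of Theorem 3.4.* Clearly (2) implies (1). Taking $\pi=\mu(\cdot;\beta^*)$ and $r=K^\perp$ in Lemma A.1 gives the leading bias $-\mathbb E[(K^\perp)^2]/(2n)$. So (1) implies (3).

Assume (3). By Lemmas A.2 and A.3, the family is a cascade on every identifying finite set. Say that two contexts have the same *type* if their laws of $\phi$ under $h$ are translates of each other. By Lemma A.3 and (3.2), two contexts in such a finite set have the same type whenever they have the same attainable words. Thus no finite set contains more than $2^{2^d}$ types, and neither does $\mathcal X$. Choose an identifying $X$ that contains every type, and give each remaining context the gates of its representative. This proves (4).

Assume (4). Proposition 3.5 gives (2) for the unrestricted fit. By §B, the fit over a ball differs from it only on an event of exponentially small probability, on which both estimators are polynomially bounded. So (2) holds for that fit too.

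Finally, suppose that (3) fails on $X$. Then $\mathbb E[(K^\perp)^2]$ is a real-analytic function of $(\lambda,\beta^*)$ that is not identically zero. It is therefore positive almost everywhere. □

# B Proof of Lemma A.1

Let $T=n^{-1}\sum_iz_i$ and $t=\mathbb E[z]$. By Hoeffding's inequality, $T$ lies in a fixed small neighborhood of $t$ except with exponentially small probability. There the fitted joint law is $q(T)\nu$, and

$$\widehat V=\frac1n\sum_iW(x_i,a_i;T),\qquad W(x,a;s)=R(x,a)\,\frac{s_x}{t_x}\,\frac{q_z(t)}{q_z(s)} .$$

**The exceptional event.** For the fit over a ball, $\widehat V$ is bounded. For the unrestricted fit, let $N_z$ and $Q_z$ be the observed and fitted counts. The vector $Q$ lies in the closure of the family and satisfies $\sum_z(N_z-Q_z)z=0$ [15, Theorem 4.8].

Suppose $N_z\ge1$ and $Q_z<1/2$. The linear relations among the points of $Z$ with given weak signs form a finitely generated cone, and there are finitely many such cones. Expand $N-Q$ in the generators of its cone. Some generator $u$ with $u_z>0$ has a coefficient bounded below by a positive constant. Whenever $u_w<0$, it follows that $Q_w\ge Q_w-N_w\ge c$. Combining this with $Q_w\le n$ and

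$$\prod_{u_w>0}\big(Q_w/\nu(w)\big)^{u_w}=\prod_{u_w<0}\big(Q_w/\nu(w)\big)^{-u_w}$$

gives $Q_z\ge c'n^{-C}$. So $\widehat V$ is polynomially bounded, and the exceptional event is negligible.

**The bias.** The function $W$ has bounded derivatives near $s=t$ and is homogeneous of degree zero in $s$. Thus $\nabla W^\top t=0$ and $t^\top\nabla^2W\,t=0$ at $s=t$. A second-order Taylor expansion yields

$$\mathbb E[\widehat V]-V=\frac1n\,\mathbb E\Big[\nabla W^\top z+\tfrac12\mathrm{tr}(M\nabla^2W)\Big]+O(n^{-3/2}). \tag{B.1}$$

The expression $\mathbb E[W(s)\,q_z(s)/q_z(t)]=\mathbb E[R\,s_x/t_x]$ is linear in $s$. Apply $\mathrm{tr}(M\nabla^2)$ to it at $s=t$ and use (A.1):

$$\mathbb E\big[\mathrm{tr}(M\nabla^2W)+2\nabla W^\top z+R\,\chi\big]=0,\qquad \chi=\frac{\mathrm{tr}(M\nabla^2q_z)}{q_z}. \tag{B.2}$$

Differentiating $q_z=e^{\theta^\top z}$ twice shows that $\chi-\kappa\in L$. Applying $\mathrm{tr}(M\nabla^2)$ to $\int zq_z(s)\,\mathrm d\nu=s$ shows that $\chi\perp L$. Hence $\chi=K^\perp$, and (B.1) and (B.2) give the first claim.

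**The variance.** For a point $z'$ with context $x'$,

$$\mathbb E[\nabla W]^\top z'=\mathbb E[R\,|\,x']-\mathbb E[Rz]^\top M^{-1}z'=-\Pi(z').$$

So $\widehat V-V$ is the sample mean of $R-V-\Pi$, up to a remainder of order $1/n$ in $L^2$. Since $\Pi$ is an orthogonal projection of $R-V$, the second claim follows. □

# C Proof of Lemma A.2

**Step 1: A conservation law.** Write $\kappa(z)=\zeta(t)^\top z$ on $Z$. By Jacobi's formula,

$$\partial_v\log\Delta=\int\kappa(z)\,\partial_vq_z\,\mathrm d\nu=\zeta^\top v .$$

Taking $v=z\in Z$ and using (A.1), we obtain

$$\partial_z\log\Delta=\partial_z\log q_z. \tag{C.1}$$

Thus $F_z=\Delta/q_z$ is constant along the direction $z$. Let $\mathcal H=\ker\ell_0$. For a given $z$ we use the coordinates $(\ell_0(t),\tau)$, where $\tau=t-\ell_0(t)z\in\mathcal H$. The Jacobian of these coordinates does not depend on $z$. Since $\Omega$ is convex, $F_z$ is a function of $\tau$ alone.

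**Step 2: The support is finite.** Normalize $\nu$ to be a probability measure, and let $t_0$ be its mean, so that $q(t_0)\equiv1$. Fix $z\in Z$. By linear leverage, the function

$$w\mapsto(w-z)^\top M(t_0)^{-1}(w-z)$$

agrees on $Z$ with a linear form $\ell_z$. This form vanishes at $z$ and is positive on the rest of $Z$.

Put $t_s=t_0+sz$ for $s\ge0$. Then $\int\ell_z(w)q_w(t_s)\,\mathrm d\nu=\ell_z(t_0)$, and so

$$\int\|w-z\|^2q_w(t_s)\,\mathrm d\nu\le C, \tag{C.2}$$

with $C$ independent of $z$ and $s$. In the coordinates of Step 1, one diagonal entry of $M(t_s)$ is $1+s$ and the others are bounded. Hadamard's inequality and the conservation law give

$$q_z(t_s)=\Delta(t_s)/\Delta(t_0)\le C'(1+s),$$

where $C'\ge1$ is again uniform.

The probability measure $P_s=q(t_s)\nu/(1+s)$ has density $e^{\eta^\top w}$ for some $\eta$. We have just shown that $\eta^\top z\le\log C'$, and Jensen's inequality gives $\eta^\top t_0\le0$. Hence

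$$\mathrm{KL}(P_s\,\|\,\nu)=\frac{\eta^\top t_0+s\,\eta^\top z}{1+s}\le\log C' .$$

By (C.2), $P_s\to\delta_z$ weakly. Lower semicontinuity of relative entropy now gives $\nu(z)\ge1/C'$. This holds for every $z\in Z$, so $Z$ is finite.

**Step 3: The determinant splits into linear forms.** Call a function *split* if it is a constant times a product of integer powers of linear forms. We prove by induction on $D$ that $\Delta$ and all $F_z$ are split. The case $D=1$ is immediate.

Fix $z$. The vectors $w-z$ with $w\in Z\setminus\{z\}$ span $\mathcal H$, and $\ell_z$ is positive on them. So the polyhedron

$$\{\xi\in\mathcal H^*:\ \xi(w-z)\ge1\text{ for all }w\in Z\setminus\{z\}\}$$

is nonempty and contains no line. Let $\xi$ be a vertex. Then $Z'=\{w-z:\xi(w-z)=1\}$ spans $\mathcal H$. With masses $\nu(w)/\nu(z)$, it is a configuration of dimension $D-1$, whose objects we mark with primes.

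For $\eta\in\mathcal H^*$ and $s>0$, the original family contains the measure

$$P(w)=\frac{\nu(w)}{\nu(z)}\,s^{1-\xi(w-z)}e^{\eta(w-z)} .$$

It has $P(z)=s$. As $s\to\infty$, the rest of $P$, translated by $-z$, converges to the member of the primed family with parameter $\eta$. Therefore

$$M=\begin{pmatrix}s+O(1)&\tau^\top\\ \tau&M'+o(1)\end{pmatrix},\qquad\tau\to t' .$$

It follows that $\Delta/s\to\Delta'$, up to the constant Jacobian factor, and that

$$\kappa(w)\to(w-z)^\top M'^{-1}(w-z).$$

This last limit belongs to $L$ and vanishes at $z$, so it is linear in $w-z$. Hence the primed configuration has linear leverage, and $\Delta'$ is split by induction.

As a function of $\tau$, $F_z$ is continuous on the projection of $\Omega$. That projection is the interior of the cone generated by $Z-z$, and it contains $\Omega'$. The limit of $\Delta/s$ therefore shows that $F_z$ is a constant multiple of $\Delta'(\tau)$ whenever $\tau\in\Omega'$. By analytic continuation, $F_z$ is split.

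Since $\sum_z\nu(z)q_z=\ell_0$, the determinant

$$\Delta=\frac{\ell_0}{\sum_z\nu(z)/F_z}$$

is a homogeneous rational function. The symmetry (A.1) gives

$$\partial_{w-z}\log\Delta=\partial_w\log F_z-\partial_z\log F_w .$$

The denominator of the right side has only linear factors. Suppose an irreducible polynomial $f$ of degree at least two appeared in the reduced numerator or denominator of $\Delta$. Then $f$ would divide $\partial_{w-z}f$, forcing $\partial_{w-z}f=0$ for all $w,z$. So $f$ would be a homogeneous polynomial in $\ell_0$ alone, which contradicts irreducibility. Hence $\Delta$ is split.

**Step 4: The linear forms count events.** Choose pairwise nonproportional linear forms $m_j$ with

$$\Delta\propto\prod_jm_j^{e_j},\qquad q_z\propto\prod_jm_j^{k_{jz}} .$$

The functions $1/m_j$ are linearly independent. So (A.1) and (C.1) become

$$k_{jz}\,m_j(w)=k_{jw}\,m_j(z),\qquad k_{jz}\,m_j(z)=e_j\,m_j(z).$$

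The first equation gives $k_{jz}=b_jm_j(z)$ for a constant $b_j$. If $b_j\neq0$, the second shows that $m_j$ takes only one nonzero value on $Z$. Then $m_j(t)\propto P(E)$ for an event $E$, and $k_{jz}=e_j\mathbb 1_E(z)$.

This proves (A.2) up to a constant depending on $z$. Evaluating along $P_s\to\delta_z$ shows that the constant is one. □

# D Proof of Lemma A.3

Let $Z_x$ be the *slice* of points with context $x$. We use only (A.2) and the facts that $L$ separates points and contains the slice indicators.

We prove by induction on $|Z|$ that the slice indicators extend to a basis of $L$ by functions $y_1,\dots,y_d$ which map each slice bijectively onto the attainable words of some gates (3.1). If every slice is a single point, take $d=0$. Otherwise we locate a last coin and remove it.

**Step 1: A polynomial identity.** Call $E$ *active* if $e_E\ne0$. Taking logarithms in (A.2) shows that the family of measures is $\exp(L)$ and that the active indicators span $L$. Rescaling $P$ gives

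$$\sum_{E\ni z}e_E=1. \tag{D.1}$$

Introduce a variable $u_E$ for every event. Put $u^z=\prod_{E\ni z}u_E$, and $f_B=\sum_{z\in B}u^z$ for $B\subseteq Z$. Then (A.2) reads

$$u^z=\prod_{E\ni z}f_E^{\,e_E}. \tag{D.2}$$

Each $f_E$ is multilinear. So it is a monomial times a product of irreducible nonmonomial polynomials, all in disjoint sets of variables. We normalize these polynomials to have unit coefficients and call them the *factors* of $E$. An event $C$ *occurs* in a factor $g$ if $u_C$ does.

The terms of $f_E$ arise by choosing one term from each factor. Hence, for each factor $g$, the set $E$ is partitioned into *$g$-blocks* $G$ with $f_G$ equal to a monomial times $g$. The indicator of an event is nonconstant on a $g$-block exactly when the event occurs in $g$. An event whose indicator is nonconstant on $E$ occurs in exactly one factor of $E$.

**Step 2: Inner factors.** Call a factor of $C$ *inner* if some event $C_0\subsetneq C$ occurs in it. Call $C$ *minimal* if it properly contains no event.

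*(a) If $g$ is an inner factor of $C$ and also a factor of $E$, then $E\subseteq C$.* Each $g$-block of $E$ meets $C_0$. Since $C$ does not occur in its own factor $g$, the whole block lies in $C$.

*(b) An active event $C$ that is not minimal has at least two inner factors.* Any event $C_0\subsetneq C$ supplies one inner factor $g$. Count the multiplicity of $g$ in (D.2) for some $z\in C$. Since $e_C\ne0$, $g$ must also be a factor of an event $E\ne C$. By (a), $E\subsetneq C$. The factor of $C$ in which $E$ occurs is inner, and it differs from $g$ because $E$ does not occur in $g$.

**Step 3: A smallest factor.** Call a factor *local* if no slice occurs in it. A slice with at least two points has a local factor. Among the local factors of all events, choose $g$ with the fewest variables, and let it be a factor of $E$. We claim that every active $C$ occurring in $g$ is minimal.

Otherwise, by (b), $C$ has an inner factor $g'$ in which $E$ does not occur. Then $g'$ divides

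$$u_E\frac{\partial f_C}{\partial u_E}=f_{E\cap C}=u_C\,\frac{\partial g}{\partial u_C}\cdot\frac{f_E}{g}\neq0 .$$

If $g'$ divides $\partial g/\partial u_C$, it is local and has fewer variables than $g$, a contradiction. If $g'$ divides $f_E/g$, then $E\subseteq C$ by (a). This is also a contradiction, because $\mathbb 1_C$ is nonconstant on $E$. The claim follows.

Each such $C$ has $e_C=1$. To see this, apply (A.2) to $P=s^{\mathbb 1_C}$ at a point of $C$, and let $s\to0$. By minimality, the mass of every other event has a positive limit. So $s\asymp s^{e_C}$.

**Step 4: The last coin.** Let $G$ be a $g$-block of $E$. Any point outside $G$ is separated from $G$ by an event that does not occur in $g$. That event or its complement contains the point and misses $G$. So setting $u_B=0$ for every event $B$ disjoint from $G$ turns each $f_C$ into $f_{C\cap G}$.

Fix $z\in G$, and let $C_1,\dots,C_j$ be the active events that contain $z$ and occur in $g$. All other active events containing $z$ contain $G$. By (D.1) and Step 3, (D.2) becomes

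$$u^z=f_G^{\,1-j}\prod_{i=1}^jf_{C_i\cap G}.$$

The polynomial $g$ divides $f_G$ once. It divides no $f_{C_i\cap G}$, since each of these is a monomial times $\partial g/\partial u_{C_i}$. Hence $j=1$.

Take distinct $z,z'\in G$, and let $C,C'$ be their unique such events. These differ, because active events separate points. Dividing the two identities (D.2) gives

$$f_C=(u^z/u^{z'})\,f_{C'} .$$

Identify each point with its vector of event indicators, so that the members of $L$ are linear functions of this vector. With $\varepsilon=z-z'$, the last display says that $C=C'+\varepsilon$. The sets $C$ and $C'$ are disjoint because $\varepsilon_C=1$. Translation by $\varepsilon$ preserves slices because $g$ is local.

**Step 5: Removing the coin.** Let $Z^-=Z\setminus C$, and let $L^-$ be the restriction of $L$ to $Z^-$. The linear map $\Gamma(w)=w-\mathbb 1_C(w)\varepsilon$ sends $Z$ onto $Z^-$ and preserves slices. Moreover, $w\mapsto(\Gamma(w),\mathbb 1_C(w))$ is a bijection from $Z$ onto

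$$\big\{(v,y):\ v\in Z^-,\ y\in\{0,1\},\ y\le\mathbb 1_{C'}(v)\big\}.$$

Every $\ell\in L$ equals $\ell\circ\Gamma+\ell(\varepsilon)\mathbb 1_C$. Therefore $L=(L^-\circ\Gamma)\oplus\mathbb R\mathbb 1_C$.

Setting $u_C=0$ in (D.2) shows that $\exp(L^-)$ satisfies (A.2), after adding the exponents of events with the same trace on $Z^-$. Induction supplies $y_1,\dots,y_{d-1}$ on $Z^-$, which we compose with $\Gamma$. Put

$$y_d=\mathbb 1_C,\qquad c_d=\mathbb 1_{C'}\circ\Gamma .$$

Since $\mathbb 1_{C'}\in L^-$, this gate has the form (3.1). The induction is complete.

The family of measures is $\exp(L)$, so its conditional word laws are those proportional to $\exp(\vartheta^\top y)$. By (3.2), these are exactly the cascade laws. Given the word, the action follows $h$ conditioned on the corresponding value of $\phi$. Finally, $y$ and $\phi$ are both bases of $L$ modulo functions of $x$, which gives the matrix $A$. □

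# E Proofs of the Remaining Results

## E.1 Proof of Proposition 3.5

Let $H_k$ be the number of heads of coin $k$. Because the gates are affine, its number of tosses is

$$m_k=\sum_i\alpha_k(x_i)+\sum_{l<k}\gamma_{kl}H_l ,$$

which is determined by the conditioning variables. The likelihood is proportional to $\prod_kp_k^{H_k}(1-p_k)^{m_k-H_k}$. So the fit is $\widehat p_k=H_k/m_k$ when $m_k>0$, and the conditional law of the $n$ words is uniform over all compatible arrays.

To generate this law, go through $k=1,\dots,d$ and assign heads to a uniformly chosen set of $H_k$ among the $m_k$ records that toss coin $k$. The result is uniform because the number of choices, $\binom{m_k}{H_k}$, does not depend on earlier choices. A given record that tosses coin $k$ receives a head with probability $\widehat p_k$, whatever happened before. Its word, and hence its action, has the surrogate law.

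The conditional mean of $\widehat V$ is therefore the average over $i$ of $\int r\,\mathrm d\pi(\cdot\,|\,x_i)$, with each integral restricted to words of positive fitted probability. The restriction is almost surely vacuous once every face of positive probability has appeared. This fails with probability at most $2d(1-\omega)^n$, which proves (3.3). □

## E.2 Proof of Theorem 3.6

Fix $(\lambda,\beta^*)\in U$, with law $P$, and let $\psi$ be the centered influence function of the rule. Differentiating $\Psi(P,0)=\beta$ along the model gives $\psi=I^{-1}S+\xi$ with $\xi\perp L$. The value estimator has influence function $R-V-\mathbb E[RS]^\top\psi$.

Take $\pi=\mu(\cdot;\beta^*)$ and $r=v^\top(\xi-\epsilon I^{-1}S)$. That influence function is then $(1+\epsilon)v^\top\xi$, and the variance hypothesis says

$$(1+\epsilon)^2\,\mathbb E[(v^\top\xi)^2]\le\mathbb E[(v^\top\xi)^2]+\epsilon^2v^\top I^{-1}v .$$

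For small $\epsilon>0$ this forces $v^\top\xi=0$. Since $v$ is arbitrary, $\xi=0$.

The rule thus agrees with maximum likelihood to first order. Let $\delta$ be its difference from the fit over a ball. Then $\delta=O(\|P_n-P\|^2+1/n)$, and $\mathbb E[\delta]=c/n+o(1/n)$ for some vector $c$. The two value estimators differ by $-\mathbb E[RS]^\top\delta$, up to a remainder of mean $O(n^{-3/2})$. By Lemma A.1, the bias of the rule is

$$-\frac1{2n}\,\mathbb E\big[R\,(K^\perp+2c^\top S)\big]+o(1/n).$$

Choosing $R=K^\perp$ shows that $K^\perp=0$ on $U$, and hence everywhere by analyticity. Lemmas A.2 and A.3 finish the proof. □

## E.3 Proof of Corollary 3.7

Let $B(m)$ be $m$ times the bias in a single segment with $m$ records, and set $B(0)=0$. By Lemma A.1, $B(m)\to b$, and $m$ times the variance tends to $\sigma^2$. Both sequences are bounded.

Given the segment sizes $n_1,\dots,n_J$, the segments are independent, and $\widehat V$ averages their estimators with weights $n_j/n$. Since $n/J\to\infty$, the expected conditional variance is $(\sigma^2+o(1))/n$.

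The conditional bias is $n^{-1}\sum_jB(n_j)$. Its mean is $(J/n)\,b_{n,J}$, where $b_{n,J}=\mathbb E[B(n_1)]\to b$. With $N\sim\mathrm{Binomial}(n-1,1/J)$, the Efron–Stein inequality bounds its variance by

$$n^{-1}\,\mathbb E\big[(B(N+1)-B(N))^2\big]=o(1/n).$$

Adding these contributions gives the expansion. For a cascade, (3.3) gives $B(m)=O((1-\omega/2)^m)$, and $\mathbb E[(1-\omega/2)^{n_1}]\le e^{-\omega n/(2J)}$. □

# F Application to Multinomial Logistic Regression

Consider the model of [1, §D]. It has $m\ge2$ actions and $\mu(a\,|\,x;\beta)\propto\exp(x^\top\beta_a)$ with $\beta_m=0$. Assume that the contexts span $\mathbb R^{d_0}$ and have first coordinate one. Then $d=d_0(m-1)$.

**Corollary F.1.** The conditions of Theorem 3.4 hold if and only if there are exactly $d_0$ distinct contexts.

*Proof.* With $d_0$ contexts the model is tabular, and hence a cascade.

Conversely, suppose that the model is a cascade. If coin $k$ can be tossed at $x$, then $p_k$ is a conditional probability under $\mu(\cdot\,|\,x;\beta)$. So it is a function of the logits at $x$. Two distinct contexts are linearly independent, and their logits can be varied separately. A coin shared by both would have constant probability, which is impossible. Thus distinct contexts use disjoint sets of coins.

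Each context needs at least $m-1$ coins, because its action law is a polynomial function of their probabilities and fills an open simplex of dimension $m-1$. Hence there are at most $d_0$ contexts. Since they span $\mathbb R^{d_0}$, there are exactly $d_0$. □

A single context beyond a basis is therefore enough to give MLIPS a bias of order $1/n$ in this model. By Theorem 3.6, no smooth refitting of the surrogate removes that bias while preserving the error reduction.

# References

[1] Y. Xie, B. Liu, Q. Liu, Z. Wang, Y. Zhou, and J. Peng. Off-policy evaluation and learning from logged bandit feedback: Error reduction via surrogate policy. arXiv:1808.00232, 2018.

[2] P. R. Rosenbaum. Model-based direct adjustment. *Journal of the American Statistical Association*, 82, 1987.

[3] K. Hirano, G. W. Imbens, and G. Ridder. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 71, 2003.

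[4] M. Henmi, R. Yoshida, and S. Eguchi. Importance sampling via the estimated sampler. *Biometrika*, 94, 2007.

[5] F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102, 2023.

[6] L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

[7] L. Li, R. Munos, and C. Szepesvári. Toward minimax off-policy value estimation. *AISTATS*, 2015.

[8] D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics*, 34, 2006.

[9] S. Mano. Direct sampling from conditional distributions by sequential maximum likelihood estimations. arXiv:2502.00812, 2025.

[10] J. Huh. Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, 5, 2014.

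[11] E. Duarte, O. Marigliano, and B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27, 2021.

[12] J. I. Coons and S. Sullivant. Quasi-independence models with rational maximum likelihood estimator. arXiv:2006.06832, 2020.

[13] H. Nakajima. Affine torus embeddings which are complete intersections. *Tohoku Mathematical Journal*, 38, 1986.

[14] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[15] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
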